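# Dimension-Free Bounds for Cheeger's Constant on Minkowski Sums of a Connected Set and a Convex Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subset\mathbf R^n$ be a convex body, let $A$ be any compact connected set, and let $M=|A+K|/|K|$. The set $A+K$ need not be star-shaped or simply connected. We prove that its isoperimetric constant is at least $c/(M^2\log^3(eM))$ times that of $K$, where $c>0$ is universal. Hence the Kannan–Lovász–Simonovits inequality extends to these sets, with a loss depending only on $M$. When $K$ is a Euclidean ball we obtain the right dependence on $M$ up to a factor $\sqrt{\log(eM)}$. The first bound also holds for suprema of translates of a log-concave density. It gives quantitative convergence rates for random walk Metropolis chains.

## 1. Introduction

Lawler and Sokal (1988) showed that Cheeger's constant controls the $L^2$ convergence rate of a reversible Markov chain on a general state space. Yuen (1997) bounded this constant on a convex subset of $\mathbf R^n$ by joining points with straight paths of $b$ steps, at the cost of a Jacobian $b^n$. For a non-convex set, his method needs a suitable family of paths, such as one pulled back from a convex set. He pointed out that there is no general rule for finding such a family.

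The convex case is now well understood. Lovász and Simonovits (1993) proved an isoperimetric inequality in terms of the diameter, with no dependence on $n$. Kannan, Lovász and Simonovits (1995) conjectured that the diameter can be replaced by the largest standard deviation of a linear function. This is now a theorem; see Bizeul, Klartag and Lehec (2026) and Balasubramanian and Kasiviswanathan (2026).

Much less is known without convexity. The closest earlier result is due to Chandrasekaran, Dadush and Vempala (2010). They bounded the isoperimetric constant of a star-shaped body of diameter $D$ below by $\eta/(4D)$, where $\eta$ is the fraction of its volume from which the whole body is visible. Abbasi-Yadkori et al. (2017) treated measure-preserving bi-Lipschitz images of convex sets. Decomposition theorems such as that of Madras and Randall (2002) apply to finite unions, with constants depending on how the pieces overlap. Vempala and Wibisono (2026) gave a sampler for general non-convex bodies, which takes an isoperimetric inequality as a hypothesis.

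In this paper we treat a set $S$ which is swept out by sliding a convex body $K$. That is, $S=A+K$ with $A$ compact and connected. Nothing else is assumed about $A$. Write $h$ for the isoperimetric constant and $M=|S|/|K|$. We prove that
$$h(S)\ge\frac{c\,h(K)}{M^2\log^3(eM)},$$
and that, when $K$ is a ball of radius $r$,
$$h(S)\ge\frac{c\sqrt n}{rM\sqrt{\log(eM)}}.$$
The second bound is sharp apart from the logarithm. We do not know whether $M^2$ can be replaced by $M$ in the first. Some power of $M$ is unavoidable, so the bounds are polynomial in $n$ only when $M$ is.

The proof uses straight paths, each lying inside one translate of $K$. Starting points are assigned to translates by a Voronoi rule, which goes back to Kneser (1951); see also Rehder (1980). End points are chosen by optimal transport, so that the interpolation inequality of McCann (1997) replaces the factor $b^n$. The integration by parts in Lemma 2.7 adapts that of Cordero-Erausquin (2002). The plan of passing from concentration to isoperimetry follows Milman (2009), who carried it out under convexity.

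The rest of this section fixes notation. Section 2 proves the isoperimetric bounds, Section 3 applies them to Markov chains, and Section 4 gives examples.

1.1. *Basic notations.*

The letters $c,C,C_1,\dots$ denote positive universal constants. We identify a measure with its density.

For an integrable $p\ge0$ and a Borel set $E$, let $\operatorname{Per}_p(E)$ be the infimum of $\liminf_i\int|\nabla f_i|\,p$ over Lipschitz functions $f_i:\mathbf R^n\to[0,1]$ tending to $\mathbf 1_E$ in $L^1(p)$. The $f_i$ may be taken with compact support. Clearly $\operatorname{Per}_p(E)=\operatorname{Per}_p(E^c)$, and $\operatorname{Per}_q\le\operatorname{Per}_p$ when $q\le p$. Define
$$h(p)=\inf_E\frac{\operatorname{Per}_p(E)}{\min\{p(E),p(E^c)\}},\qquad h(S)=h(\mathbf 1_S).$$
By the co-area formula, every Lipschitz $f$ satisfies
$$h(p)\inf_{t\in\mathbf R}\int|f-t|\,p\le\int|\nabla f|\,p.\tag{1.1}$$

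Throughout, $\nu=e^{-U}$ is a log-concave probability density, taken in the version for which $\{\nu>0\}$ is open. Accordingly, a convex body is a non-empty bounded *open* convex set. Put $\psi=1/h(\nu)$. If $u$ is 1-Lipschitz with median $0$ under $\nu$, then
$$\nu(u>t)\le\tfrac12e^{-t/\psi},\qquad t\ge0.\tag{1.2}$$
We call a set $\Omega$ *large* if $\nu(\Omega)\ge\frac12$, and write $d_\Omega$ for the distance to it. Then (1.2) applies to $u=d_\Omega$.

The Kannan–Lovász–Simonovits theorem cited above, together with the equivalence of the Poincaré and isoperimetric inequalities for log-concave measures (see Milman (2009)), gives
$$\psi\le C\,\|\operatorname{Cov}\nu\|^{1/2}.\tag{1.3}$$
Here the norm is the operator norm. In particular, $\psi\le Cr/\sqrt n$ for the uniform distribution on a ball of radius $r$. For the uniform distribution on $K$ we also have $\psi\le\operatorname{diam}K$ (Lovász and Simonovits (1993)).

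1.2. *Optimal transport.*

We use the following facts; see McCann (1997) and Villani (2003). Let $\rho_0,\rho_1$ be probability densities with finite second moments. Their Wasserstein distance $W_2(\rho_0,\rho_1)$ is attained by the Brenier map $T=\nabla\varphi$, where $\varphi$ is convex. Below, $D^2\varphi$ and $\Delta\varphi$ are the almost everywhere derivatives.

(T1) For $\rho_0$-almost every $x$, we have $\rho_0(x)=\rho_1(T(x))\det D^2\varphi(x)$.

(T2) Let $X\sim\rho_0$ and $0<\theta\le1$. Then $\theta X+(1-\theta)T(X)$ has a density. For $\rho_0$-almost every $x$, its value at $\theta x+(1-\theta)T(x)$ is at most $\rho_0(x)^\theta\rho_1(T(x))^{1-\theta}$.

(T3) If $\rho_1$ has bounded support, then $\varphi$ can be taken Lipschitz on $\mathbf R^n$. In that case $\int g\,\Delta\varphi\le-\int\nabla g\cdot\nabla\varphi$ for every compactly supported Lipschitz $g\ge0$.

## 2. Lower Bound for Cheeger's Constant

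For a non-empty compact set $A$, put
$$p_A(x)=\sup_{a\in A}\nu(x-a).$$
If $\nu$ is uniform on $K$, then $p_A=\mathbf 1_{A+K}/|K|$. Since $\nu$ is lower semicontinuous, the supremum may be taken over any dense subset of $A$.

**Theorem 2.1.** Let $\nu$ be a log-concave probability density on $\mathbf R^n$, and let $A$ be non-empty, compact and connected. Put $M=\int p_A$ and $\Lambda=\log(eM)$.

(a) We have
$$h(p_A)\ge\frac{c\,h(\nu)}{M^2\Lambda^3}.$$
Consequently, by (1.3), $1/h(p_A)\le CM^2\Lambda^3\|\operatorname{Cov}\nu\|^{1/2}$.

(b) If $\nu$ is uniform on a Euclidean ball of radius $r$, then
$$h(p_A)\ge\frac{c\sqrt n}{rM\sqrt\Lambda}.$$

(c) If $\nu$ is uniform on a convex body $K$, then
$$h(p_A)\ge\frac{c}{M\operatorname{diam}K}.$$

In Sections 2.1–2.3, the set $A$ is finite and ordered, and $p=p_A$. We fix $M\ge\int p$ and put $\Lambda=\log(eM)$. We also fix $R\ge\psi$ such that $|a|\le R$ for all $a\in A$. Connectedness is used only in Section 2.4.

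2.1. *Paths which do not collide.*

For $x$ with $p(x)>0$, let $a(x)$ be the first element of $A$ which minimizes $U(x-a)$. Put $\xi(x)=x-a(x)$, so that $p(x)=\nu(\xi(x))$.

**Lemma 2.2.** For every $s\ge0$, the map $x\mapsto x+s\,a(x)$ is one-to-one on $\{p>0\}$. Being a piecewise translation, it preserves Lebesgue measure.

**Proof.** Suppose that $x+sa=x'+sa'$, where $a=a(x)$ precedes $a'=a(x')$. Let
$$G(t)=U\big(x-a-t(a'-a)\big).$$
This function is convex. It is finite at $0$ and at $1+s$, and hence between them.

The choice of $a(x)$ gives $G(0)\le G(1)$. The choice of $a(x')$ gives $G(1+s)<G(s)$. But convexity requires $G(1+s)-G(s)\ge G(1)-G(0)$, a contradiction. ∎

The proof used only the convexity of $U$. Lemma 2.2 allows us to interpolate between $p$ and $\nu$ almost as if $p$ were log-concave.

**Lemma 2.3.** Let $\rho\le\beta p$ and $\nu'\le\beta'\nu$ be probability densities, and let $0<\theta\le1$. For $X\sim\rho$, put
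$$\tilde X=X+\frac{1-\theta}{\theta}\,a(X).$$
Let $Y$ be the image of $\tilde X$ under the Brenier map from the law of $\tilde X$ to $\nu'$. Then $|\tilde X-X|\le R/\theta$, and the point
$$Z=\theta\tilde X+(1-\theta)Y=a(X)+\theta\xi(X)+(1-\theta)Y$$
has density at most $\beta^\theta\beta'^{\,1-\theta}p$.

**Proof.** The first assertion is clear. By Lemma 2.2, the density of $\tilde X$ at the point $\tilde X$ is $\rho(X)\le\beta\nu(\xi(X))$. By (T2) and log-concavity, the density of $Z$ at the point $Z$ is almost surely at most
$$\beta^\theta\beta'^{\,1-\theta}\nu(\xi(X))^\theta\nu(Y)^{1-\theta}\le\beta^\theta\beta'^{\,1-\theta}\nu(Z-a(X)).$$
Finally, $\nu(Z-a(X))\le p(Z)$. ∎

We also need a pointwise bound on the lengths of the paths. For this we leave the target partly free, as in partial transport (Caffarelli and McCann (2010)). Define
$$D(\rho)=\min\{W_2(\rho,\nu'):\ \nu'\le2\nu,\ \nu'\text{ a probability measure}\}.$$
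The minimum is attained by weak compactness, and $D$ is 1-Lipschitz with respect to $W_2$.

**Lemma 2.4.** Let $\rho$ be a probability density with finite second moment. Let $T$ be the Brenier map from $\rho$ to a minimizing $\nu'$. Then there is a large set $\Omega$ such that $|T(x)-x|\le d_\Omega(x)$ for $\rho$-almost every $x$.

**Proof.** Let $\Omega$ be the support of the probability measure $2\nu-\nu'$. Then $2\nu(\Omega)\ge1$, so $\Omega$ is large.

Suppose the assertion fails. By separability, there are an open ball $B$ meeting $\Omega$ and a set $H$ with $\rho(H)>0$ such that
$$|x-y|<|x-T(x)|\qquad\text{for all }x\in H,\ y\in B.$$
Redirect a small proportion of the mass in $H$ to a multiple of $(2\nu-\nu')|_B$. The new target is still at most $2\nu$, and the cost is strictly smaller. This contradicts minimality. ∎

2.2. *The lengths of the paths.*

Put
$$L=R+\sup\{D(\rho):\ \rho\le2e\,p,\ \rho\text{ a probability density}\}.$$
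We bound $L$ by showing that long paths would sweep out more mass than $p$ has.

**Proposition 2.5.** We have $L\le CMR\Lambda^2$. If $\nu$ is uniform on the ball of radius $r$ centered at $0$, then $L\le2R+Cr\sqrt{\Lambda/n}$.

**Proof.** We first show that, for every large $\Omega$ and every $s\ge0$,
$$p\big(d_\Omega>CMR(s+\Lambda)^2\big)\le e^{-s}.\tag{2.1}$$
Suppose that $p(d_\Omega>\ell)\ge e^{-s}$, where $\ell\ge5R$. Let $\rho\le e^sp$ be the normalized restriction of $p$ to $\{d_\Omega>\ell\}$.

*Step 1: paths of nearly equal length.* Let $(X_0,Y_0)$ be a coupling of $\rho$ and $\nu$ which minimizes $\mathbf E|X_0-Y_0|$. By Kantorovich duality, there is a 1-Lipschitz $u$ such that
$$u(X_0)-u(Y_0)=|X_0-Y_0|\quad\text{almost surely}.$$
Normalize $u$ to have median $0$ under $\nu$.

By (1.2), with probability at least $\frac12-e^{-2}>\frac14$ we have both $Y_0\in\Omega$ and $|u(Y_0)|\le2\psi$. When $Y_0\in\Omega$, we have $|X_0-Y_0|>\ell$. Since $\sum_{j\ge5}j^{-2}<\frac14$, there is an integer $j\ge\lfloor\ell/R\rfloor$ for which the event
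$$jR\le|X_0-Y_0|<(j+1)R,\qquad|u(Y_0)|\le2\psi$$
has probability at least $j^{-2}$.

Let $\rho_1,\nu_1$ be the laws of $X_0,Y_0$ given this event, and put $Q=s+2\log j\ge3$. Then
$$\rho_1\le e^Qp,\qquad\nu_1\le j^2\nu,\qquad u\ge(j-2)R\quad\rho_1\text{-a.e.}$$
Lemma 2.4 and (1.2) give $D(\nu_1)\le C\psi\log j$. Hence there is a probability density $\nu'\le2\nu$ with
$$W_2(\rho_1,\nu')\le jR+CRQ.$$

*Step 2: sweeping.* For $1/(2Q)\le\theta\le1/Q$, apply Lemma 2.3 to $\rho_1$ and $\nu'$. The resulting $Z$ has density at most $2e\,p$. Since $|\tilde X-X|\le2RQ$, we have
$$u(\tilde X)\ge jR-CRQ,\qquad\mathbf E|\tilde X-Y|\le jR+CRQ.$$
Also $\mathbf E|u(Y)|\le2\psi$, by (1.2).

Put $\delta=|\tilde X-Y|-jR$. Then $\mathbf E\delta\le CRQ$. Moreover,
$$\delta\ge u(\tilde X)-u(Y)-jR\ge-CRQ-|u(Y)|.$$
Together these give $\mathbf E|\delta|\le CRQ$. The Lipschitz property of $u$ gives
$$u(\tilde X)-(1-\theta)|\tilde X-Y|\le u(Z)\le u(Y)+\theta|\tilde X-Y|.$$
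Therefore $\mathbf E|u(Z)-\theta jR|\le C_1RQ$. By Markov's inequality and the density bound for $Z$,
$$p\big(|u-\theta jR|\le2C_1RQ\big)\ge\frac1{4e}.$$

As $\theta$ varies, the level $\theta jR$ runs through an interval of length $jR/(2Q)$. Integrating over this level gives
$$\frac{jR}{8eQ}\le4C_1RQ\,M.$$
Thus $j\le CM(s+2\log j)^2$, which implies $j\le C_2M(s+\Lambda)^2$. Since $\ell<(j+1)R$, this proves (2.1).

*Step 3: the bound for $L$.* Let $\rho\le2e\,p$. By Lemma 2.4, $D(\rho)^2\le\int d_\Omega^2\,\rho$ for some large $\Omega$. Integrating the tail bound (2.1) gives $D(\rho)\le CMR\Lambda^2$.

*Step 4: the ball.* Let $K$ be the ball and let $\rho\le2e\,p$. Apply Lemma 2.3 with $\nu'=\nu$ and $\theta=\frac12$. Then $Z$ has density at most $3p$.

Let $0<t<1$. If $|\xi(X)-Y|^2>8r^2t$, the parallelogram law gives $|\xi(X)+Y|/2<(1-t)r$. Thus $Z\in A+(1-t)K$. Since $A+K=(A+(1-t)K)+tK$, the Brunn–Minkowski inequality yields
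$$\mathbf P\big(|\xi(X)-Y|^2>8r^2t\big)\le3(M^{1/n}-t)^n\le3M\exp(-ntM^{-1/n}).$$
If $M\le e^n$, integration gives $\mathbf E|\xi(X)-Y|^2\le Cr^2\Lambda/n$. If $M>e^n$, the same bound follows from $|\xi(X)-Y|\le2r$. As $|X-\xi(X)|\le R$, we conclude that $D(\rho)\le R+Cr\sqrt{\Lambda/n}$. ∎

A second interpolation gives an exponential tail.

**Lemma 2.6.** For every large $\Omega$ and every $s\ge1$,
$$p(d_\Omega>5sL)\le e^{-s}.$$

**Proof.** Otherwise, the normalized restriction $\rho$ of $p$ to this set satisfies $\rho\le e^sp$. Take $\theta=1/s$ in Lemma 2.3. Let $\tilde\rho$ be the law of $\tilde X$, and take $\nu'$ to be a minimizer for $D(\tilde\rho)$.

The law $\rho_\theta$ of $Z$ is at most $2e\,p$, and $W_2(\tilde\rho,\rho_\theta)\le(1-\theta)D(\tilde\rho)$. Hence
$$\theta D(\tilde\rho)\le D(\rho_\theta)\le L-R,$$
and so $D(\rho)\le D(\tilde\rho)+sR\le sL$.

On the other hand, (1.2) shows that every probability measure bounded by $2\nu$ gives mass at least $1-1/e$ to $\{d_\Omega\le\psi\}$. Therefore
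$$D(\rho)\ge(1-1/e)(5sL-\psi)>sL,$$
a contradiction. ∎

2.3. *The perimeter of small sets.*

To integrate by parts, we approximate $U$ from below by the convex Lipschitz functions
$$U_j(x)=\inf_y\{U(y)+j|x-y|\}.$$
They increase to $U$ almost everywhere. Put
$$V_j(x)=\min_{a\in A}U_j(x-a),\qquad p_j=e^{-V_j}.$$
Since $U$ grows at least linearly, $p_j\to p$ in $L^1$ by dominated convergence. In this subsection, $a(x)$ and $\xi(x)$ are defined using $U_j$.

**Lemma 2.7.** Let $f:\mathbf R^n\to[0,1]$ be Lipschitz with compact support, and suppose that $m_j=\int fp_j>0$. Let $T$ be the map given by Lemma 2.4 for $\rho=fp_j/m_j$, and put $v=T-\xi$. Then, for every Lipschitz $\lambda\ge0$,
$$\int\lambda f\log\frac f{2m_j}\;p_j\le\int_{\{f>0\}}|\nabla(\lambda f)|\,|v|\,p_j.\tag{2.2}$$

**Proof.** Write $T=\nabla\varphi$. By Lemma 2.4, the target $\nu'$ has bounded support, so (T3) applies. Also $\nu'\le2\nu\le2e^{-U_j}$.

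Almost everywhere, $V_j=U_j(\xi)$ and $\nabla V_j=\nabla U_j(\xi)$. By (T1), the inequality $t-1\ge\log t$ and the convexity of $U_j$, almost everywhere on $\{f>0\}$,
$$\begin{aligned}
\Delta\varphi-n&\ge\log\det D^2\varphi\\
&\ge\log\frac f{2m_j}+U_j(T)-U_j(\xi)\\
&\ge\log\frac f{2m_j}+\nabla V_j\cdot v.
\end{aligned}\tag{2.3}$$

Put $g=\lambda fp_j$. This function is non-negative, Lipschitz and compactly supported. By Lemma 2.2,
$$\int g(x+s\,a(x))\,dx\le\int g\qquad(s\ge0).$$
Differentiating at $s=0$ gives $\int\nabla g\cdot a\le0$. Combining this with (T3) and $v=T-x+a$, we obtain
$$\begin{aligned}
\int g(\Delta\varphi-n)&\le-\int\nabla g\cdot(T-x)\\
&\le-\int\nabla g\cdot v\\
&=-\int\nabla(\lambda f)\cdot v\;p_j+\int g\,\nabla V_j\cdot v.
\end{aligned}$$
Multiply (2.3) by $g$, integrate, and cancel the term containing $\nabla V_j$. Since $\nabla(\lambda f)=0$ almost everywhere on $\{f=0\}$, we get (2.2). ∎

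**Proposition 2.8.** If $m=p(E)\le1/50$, then
$$\operatorname{Per}_p(E)\ge\frac m{60L}.$$
If $\nu$ is uniform on $K$, then also $\operatorname{Per}_p(E)\ge m/\operatorname{diam}K$.

**Proof.** Assume that $m>0$, and put $\ell=5L\log(4/m)$. By Lemma 2.6, $p(d_\Omega>\ell)\le m/4$ for every large $\Omega$.

Let $f$ be as in Lemma 2.7, and so close to $\mathbf 1_E$ that $0<m_f=\int fp<\frac12$. Take $j$ large enough that $m_j<\frac12$. Let $\Omega$ be the set given by Lemma 2.4 for $fp_j/m_j$. Although $\Omega$ depends on $f$ and $j$, we always have
$$p_j(d_\Omega>\ell)\le\tau_j:=\frac m4+\|p_j-p\|_1.$$

Apply (2.2) with $\lambda=\min\{1,(2-d_\Omega/\ell)_+\}$. Almost everywhere on $\{\lambda f>0\}$,
$$|v|\le d_\Omega+R\le3\ell.$$
Moreover $|\nabla\lambda|\le\ell^{-1}\mathbf 1_{\{d_\Omega>\ell\}}$ almost everywhere, and $f\log f\le0$. Hence
$$\int f\log f\;p_j+(m_j-\tau_j)\log\frac1{2m_j}\le3\ell\int|\nabla f|\,p_j+3\tau_j.$$

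Let $j\to\infty$. Then let $f\to\mathbf 1_E$ along sequences as in the definition of the perimeter. The first integral tends to $0$, and we get
$$\frac{3m}4\Big(\log\frac1{2m}-1\Big)\le3\ell\operatorname{Per}_p(E).$$
For $m\le1/50$, the expression in parentheses is at least $\frac13\log(4/m)$. This proves the first assertion.

Now let $\nu$ be uniform on $K$, and take $\lambda=1$. In this case
$$|v|\le\operatorname{diam}K+d_K(\xi),\qquad p_j=e^{-jd_K(\xi)}/|K|.$$
Thus $d_K(\xi)p_j\to0$ uniformly. Taking the same limits in (2.2) gives
$$m\log\frac1{2m}\le\operatorname{diam}K\cdot\operatorname{Per}_p(E),$$
which proves the second assertion. ∎

2.4. *Proof of Theorem 2.1.*

Now $A$ is compact and connected, and $p=p_A$. Fix a Borel set $E$, and put $\varepsilon=1/100$. The function
$$\phi(a)=\int_E\nu(x-a)\,dx$$
is continuous.

Suppose first that $\phi(a)\in[\varepsilon,1-\varepsilon]$ for some $a\in A$. Since $p\ge\nu(\cdot-a)$,
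$$\operatorname{Per}_p(E)\ge\frac\varepsilon\psi\ge\frac{\varepsilon\,p(E)}{M\psi}.$$
By the bounds on $\psi$ in Section 1.1, this suffices for all three assertions.

Otherwise, since $A$ is connected, we may replace $E$ by $E^c$ if necessary and assume that $\phi<\varepsilon$ on $A$. We may also assume that $p(E)>0$. We shall pass to a finite subfamily for which $E$ is small.

*Covering $A$.* Put $R=2\psi\log(6M)$. Apply (1.2) to the two unit linear functions in the directions $\pm(a-a')$. This gives
$$\int\min\{\nu(x-a),\nu(x-a')\}\,dx\le e^{-|a-a'|/(2\psi)}\le\frac1{6M}\qquad\text{if }|a-a'|\ge R.\tag{2.4}$$
For a ball of radius $r$, the overlap is also at most $\exp(-n|a-a'|^2/(8r^2))$. So in case (b) we instead take $R=Cr\sqrt{\Lambda/n}$, with $C$ large enough that $R\ge\psi$ and the overlap is again at most $1/(6M)$.

Suppose that $A$ contains $N=\lceil2M\rceil\le3M$ points at mutual distances greater than $R$. For non-negative numbers,
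$$\max_it_i\ge\sum_it_i-\sum_{i<k}\min\{t_i,t_k\}.$$
Integrating this inequality gives
$$M\ge N-\frac{N^2}{12M}\ge\frac{3N}4>M,$$
which is impossible. So $A$ is covered by fewer than $2M$ closed balls of radius $R$. The part $A_0$ of $A$ in one of these balls satisfies
$$p_{A_0}(E)\ge\frac{p(E)}{2M}.$$

*Choosing a subfamily.* Add the points of a dense sequence in $A_0$ one at a time. The mass of $E$ increases to $p_{A_0}(E)$, and each increment is less than $\varepsilon$. Stop when it first reaches $\min\{\varepsilon,p_{A_0}(E)/2\}$. This gives a finite set $A'\subset A_0$ with
$$\frac{\varepsilon\,p(E)}M\le p_{A'}(E)\le\frac1{50}.\tag{2.5}$$

Translate $A$ and $E$ so that the ball containing $A'$ is centered at $0$. In case (b), we may also assume that $\nu$ is centered at $0$. Proposition 2.8 gives
$$\operatorname{Per}_p(E)\ge\operatorname{Per}_{p_{A'}}(E)\ge\frac{\varepsilon\,p(E)}{60ML}.$$
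By Proposition 2.5, $L\le C\psi M\Lambda^3$ in general, and $L\le Cr\sqrt{\Lambda/n}$ for the ball. This proves (a) and (b). The second part of Proposition 2.8, together with (2.5), proves (c). ∎

**Remarks.** 1. If $A$ is compact but not connected, the same proof bounds $\operatorname{Per}_p(E)/p(E)$ below for all sets with $0<p(E)<1/100$.

2. Let $\pi=p_A/M$. A translate of $\nu$ is at most $M\pi$, so $\|\operatorname{Cov}\nu\|\le M\|\operatorname{Cov}\pi\|$. Also, Cheeger's inequality gives $h(\pi)\le2\|\operatorname{Cov}\pi\|^{-1/2}$. Thus, for connected $A$ and bounded $M$, the covariance of $\pi$ determines $h(\pi)$ up to constant factors, as it does for log-concave measures.

## 3. Convergence of Metropolis Chains

Let $G$ be a standard Gaussian vector. The random walk Metropolis chain with step size $\sigma$ and invariant distribution $\pi$ proposes $y=x+\sigma G$. It accepts with probability $\min\{1,\pi(y)/\pi(x)\}$. Write $P$ for its kernel on $\{\pi>0\}$. Its Cheeger's constant is
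$$k=\inf_{0<\pi(B)<1}\frac{\int_BP(x,B^c)\,\pi(dx)}{\pi(B)\pi(B^c)}.$$
By Lawler and Sokal (1988), the chain $\tilde P=\frac12(I+P)$ satisfies
$$\|\mu\tilde P^t-\pi\|_2\le\|\mu-\pi\|_2\,(1-k^2/16)^t,\tag{3.1}$$
where $\|\cdot\|_2$ is the $L^2(\pi)$ norm of the density with respect to $\pi$.

The next proposition shows that a step size suitable for $\nu$ is also suitable for $p_A$. Its proof is the usual overlap argument; see Lovász and Simonovits (1993) and Andrieu et al. (2022).

**Proposition 3.1.** Let $\pi=p_A/M$, and let
$$\alpha=\inf_{\nu(x)>0}\mathbf E\min\{1,\nu(x+\sigma G)/\nu(x)\}.$$
Then
$$k\ge\frac\alpha{16}\min\{1,\alpha\sigma h(p_A)\}.$$

**Proof.** Assume that $\alpha>0$. Choose $a$ so that $\nu(x-a)$ is arbitrarily close to $p_A(x)$. Since $p_A(y)\ge\nu(y-a)$, the chain accepts with probability at least $\alpha$ from every $x$.

Let $\gamma$ be the density of $\sigma G$. Suppose that $|x-x'|\le\alpha\sigma$ and $\pi(x)\ge\pi(x')$. Both $P(x,\cdot)$ and $P(x',\cdot)$ dominate the density
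$$\min\{1,\pi(y)/\pi(x)\}\,\min\{\gamma(y-x),\gamma(y-x')\}.$$
Its mass is at least $\alpha-|x-x'|/(\sigma\sqrt{2\pi})\ge\alpha/2$, where $\sqrt{2\pi}$ is the numerical constant. Consequently, for any $B$, the sets
$$B_1=\{x\in B:P(x,B^c)<\alpha/4\},\qquad B_2=\{x\in B^c:P(x,B)<\alpha/4\}$$
are at distance at least $\alpha\sigma$.

Let $B_3$ be the rest of the state space. By reversibility, the flow out of $B$ is at least $\alpha\pi(B_3)/8$. If $\pi(B_1)\le\pi(B)/2$ or $\pi(B_2)\le\pi(B^c)/2$, then
$$\pi(B_3)\ge\tfrac12\min\{\pi(B),\pi(B^c)\}.$$
Otherwise, apply (1.1) to $\min\{1,d_{B_1}/(\alpha\sigma)\}$. This gives
$$\pi(B_3)\ge\tfrac12\,\alpha\sigma h(p_A)\min\{\pi(B),\pi(B^c)\}.$$
The result follows. ∎

For the uniform distribution on a body with corners, $\alpha$ can be exponentially small. As in Applegate and Kannan (1991), we avoid this by softening the boundary.

**Corollary 3.2.** Let $K$ be a convex body containing the ball of radius $r$ about $0$. Let $\|\cdot\|_K$ be its gauge and $\Sigma$ the covariance of its uniform distribution. Let $A$ be non-empty, compact and connected, and put $S=A+K$, $M=|S|/|K|$ and $\Lambda=\log(eM)$. Define
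$$\pi(x)\propto\exp\Big(-2n\big(\min_{a\in A}\|x-a\|_K-1\big)_+\Big),\qquad\sigma=\frac r{2n^{3/2}}.$$
Then $\pi(S)\ge\frac12$, the restriction of $\pi$ to $S$ is uniform, and
$$k\ge c\min\Big\{1,\ \frac{r}{n^{3/2}\|\Sigma\|^{1/2}M^2\Lambda^3}\Big\}.$$
If $\mu$ is uniform on $a+K$ for some $a\in A$, then (3.1) holds with $\|\mu-\pi\|_2\le\sqrt{2M}$.

**Proof.** We first show that
$$|A+tK|\le t^n|S|\qquad(t\ge1).\tag{3.2}$$
For finite $A$, apply Lemma 2.2 to the uniform distribution on $tK$. It shows that $x\mapsto(x+(t-1)a(x))/t$ maps $A+tK$ one-to-one into $A+K$. This gives (3.2), and the general case follows by increasing approximation.

Let $\nu(x)=Z^{-1}\exp(-2n(\|x\|_K-1)_+)$. Then $\pi$ is proportional to $p_A$, and
$$Z\int p_A=\int_1^\infty2ne^{-2n(t-1)}|A+tK|\,dt\le2|S|,$$
by (3.2) and $t^n\le e^{n(t-1)}$. The same calculation with $A=\{0\}$ gives $|K|\le Z\le2|K|$. Hence $\int p_A\le2M$, $\pi(S)\ge\frac12$ and $\mu\le2M\pi$.

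Next, $\nu$ is at least half the uniform density on $K$. For a log-concave probability density on the line, the variance times the squared maximum lies between $1/12$ and $1$. Applying this to the one-dimensional marginals gives $\|\operatorname{Cov}\nu\|\le48\|\Sigma\|$.

Finally, $\mathbf E\|G\|_K\le\sqrt n/r$, so Jensen's inequality gives
$$\alpha\ge\mathbf Ee^{-2n\sigma\|G\|_K}\ge e^{-1}.$$
Now apply Theorem 2.1(a) and Proposition 3.1. ∎

Each step of this chain needs one evaluation of $\min_{a\in A}\|x-a\|_K$. If only membership in $S$ can be tested, Theorem 2.1 and (3.2) supply the isoperimetric and volume growth hypotheses of the warm-start sampler of Vempala and Wibisono (2026).

## 4. Examples

**Example 4.1.** Sharpness.

(a) Let $K$ be the ball of radius $r$. Let $A$ be compact, connected and symmetric under $x_1\mapsto-x_1$. Suppose that it meets $\{|x_1|\le2r\}$ only along the first axis. For instance, $A$ may be a segment, or two large balls joined by a segment. The cut $x_1=0$ has area at most that of an $(n-1)$-dimensional ball of radius $r$. Hence
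$$h(A+K)\le\frac{C\sqrt n}{rM}.$$
Segments give every value $M\ge1$. So Theorem 2.1(b) is sharp up to $\sqrt\Lambda$, and the power of $M$ in Theorem 2.1(a) cannot be less than one.

(b) Let $K=(0,1)\times(0,1/n)^{n-1}$ and $A=[0,M-1]e_1$. Then $\operatorname{diam}K\le2$ and $h(A+K)\le2/M$. So Theorem 2.1(c) is sharp up to a universal constant.

**Example 4.2.** Domains with a rolling ball.

Suppose that a bounded open set $S$ is the union of the open balls of radius $r$ which it contains, and that their centers form a connected set. Then Theorem 2.1(b) applies. It requires no convexity and no restriction on the topology of $S$.

In particular, let $S$ be the $r$-neighborhood of a curve of length $\ell$. The curve may be knotted or may cross itself. The 'C' shape of Yuen (1997), with its ends rounded, is a planar example. The volume of $S$ is at most that of the neighborhood of a segment of the same length. Thus $M\le1+C\ell\sqrt n/r$, and
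$$h(S)\ge\frac{c}{(\ell+r/\sqrt n)\sqrt{\log(e+\ell\sqrt n/r)}}.$$

**Example 4.3.** Sets of small Gaussian width.

Let $A$ be any compact connected set, and put $w=\mathbf E\sup_{a\in A}a\cdot G$. Let $K$ be the ball of radius $\sqrt n$. Urysohn's inequality, applied to the convex hull of $A+K$, gives
$$M\le(1+Cw/n)^n\le e^{Cw}.$$
By Theorem 2.1(b),
$$h(A+K)\ge c\,e^{-Cw}.$$
This bound is independent of $n$ when $w$ is bounded, however irregular $A$ may be. It is inverse polynomial in $n$ when $w=O(\log n)$.
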